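# A Global Convergence Dichotomy for Two-Sided Interpolatory Subspace Frameworks in Transfer Function Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-sided subspace framework of Aziz, Mengi, and Voigt for the eigenvalue of $R(s)=P(s)+C(sI-A)^{-1}B$ closest to a target. Here $A$ is a matrix or an operator with Schatten-class resolvent. The arithmetic is exact, and the iterates are confined to a disk about the target whose interior contains an eigenvalue. We determine for which parameters convergence is guaranteed. If $R$ is scalar with a nonzero transfer function part, and only values and first derivatives are interpolated, then for all large $N$ one of the first $N$ iterates lies within $N^{-cN}$ of a closest eigenvalue, where $c>0$. This requires no randomization, no good initial guess, and no stability assumption on the projections. For every larger block size or derivative parameter, the iterates can follow an arbitrary sequence of points closer to the target than the eigenvalue. The convergence proof rests on a quantitative theorem on rational interpolation at arbitrary bounded nested nodes. It shows that, for meromorphic functions of finite order, spurious poles cannot persist at all degrees.

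## 1. Introduction

Interpolatory subspace methods replace a large eigenvalue problem by a small projected one, and enlarge the subspaces so that the two problems agree at the latest eigenvalue estimate. Two-sided projections double the number of matched derivatives. Their drawback is that the projected problem may have spurious eigenvalues, which the method may then select.

The setting of this work is
$$R(\lambda)v=0,\qquad R(s)=P(s)+H(s),\qquad H(s)=C(sI-A)^{-1}B, \tag{1.1}$$
where $P$ is an $m\times m$ matrix polynomial. Aziz, Mengi, and Voigt [1] seek the eigenvalue closest to a target $\tau$ by matching $H$ and its first $2q-1$ derivatives at all previous estimates. For $q\ge2$ they prove a quadratic error bound. It assumes, among other things, that two consecutive estimates are already close to an eigenvalue, and that the projected pencil is uniformly invertible there. They observe that the closest eigenvalue is almost always found, but also report unexplained convergence difficulties for larger blocks.

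We ask when convergence can be guaranteed without such assumptions. For a matrix, the subspaces are eventually exhausted, so the question concerns operators, or bounds that do not involve the dimension. The answer has two parts.

* **Convergence for $m=q=1$ (Theorem 4.2).** Let $H\not\equiv0$ be meromorphic of finite order and finite at $\tau$. Confine the iterates to a disk about $\tau$ whose interior contains an eigenvalue. Then one of the first $N$ iterates is within $N^{-cN}$ of a closest eigenvalue, for all large $N$. The test $|R(\lambda_\ell)|\le\mathtt{tol}$ is met after $O(\log(1/\mathtt{tol})/\log\log(1/\mathtt{tol}))$ iterations.
* **Arbitrary behavior for $mq\ge2$ (Theorem 6.1).** There are problems with self-adjoint $A$ and trace-class resolvent on which the iterates follow, as accurately as desired, any prescribed sequence of points closer to $\tau$ than the closest eigenvalue.

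Thus the only parameter choice with an unconditional guarantee is one that the analysis in [1] excludes.

Recent works treat spurious eigenvalues differently. Shao [19] randomizes the extraction. Shao and Nakatsukasa [20] analyze the poles of rational approximants to a sketched resolvent, assuming accuracy on a contour and a bound on the number of poles inside it. Here the method is deterministic, and the absence of spurious poles has to be proved.

This leads to a classical difficulty of Padé approximation. Diagonal approximants to meromorphic functions converge in measure and capacity [16, 17], also for multipoint data [22], but need not converge pointwise [21]. Baker, Gammel, and Wills [2] conjectured that a subsequence converges uniformly. Lubinsky [14] and Buslaev [5] disproved this for functions in a disk. The closest positive results are due to Lubinsky, for entire functions of very slow growth [13] and for generic entire functions [12], including multipoint interpolation [15].

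An eigensolver needs a result for each given function and for nodes that depend on that function. Theorem 3.1 provides one, together with a bound on the degree. Its confluent case gives the Baker–Gammel–Wills property for functions of finite order, but the freedom in the nodes is what we use. The proof draws on the unitary factorization of loops [18], a convexity argument in the spirit of Kempf and Ness [11], and the frequency splitting of Brezis and Gallouët [4]. The construction behind Theorem 6.1 adapts the successive small perturbations used to produce spurious Padé poles [21]. Its conclusion resembles the prescribed Ritz values of [8].

**Outline.** Section 2 describes the method. Section 3 proves the interpolation theorem, and Section 4 deduces global convergence. Section 5 gives a scalar variant for matrix-valued nonlinear problems. Section 6 treats $mq\ge2$.

## 2. Rational Eigenvalue Problems

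We allow $A$ to be a closed operator on a Hilbert space, with bounded $B$ and $C$, and assume that $\tau$ is not in its spectrum.

### 2.1. The Subspace Method

Given $\lambda_0=\tau,\lambda_1,\dots,\lambda_\ell$, the framework of [1] uses bases $V_\ell$ and $W_\ell$ for the spaces spanned by the columns of
$$(A-\lambda_kI)^{-j}B\quad\text{and}\quad\big(C(A-\lambda_kI)^{-j}\big)^*,\qquad 0\le k\le\ell,\quad 1\le j\le q.$$
It forms
$$H_\ell(s)=CV_\ell\big(W_\ell^*(sI-A)V_\ell\big)^{-1}W_\ell^*B, \tag{2.1}$$
and takes for $\lambda_{\ell+1}$ an eigenvalue of $P+H_\ell$ closest to $\tau$. If the full and projected pencils are invertible at $\lambda_k$, then $H-H_\ell$ vanishes there to order $2q$; see [3] and [1, Lemma 2.1].

Until Section 5 we take $m=q=1$. After an affine change of variable, $\tau=0$ and the search region is the closed unit disk $\mathbb D$. Write $H=g_1/g_2$, with entire $g_1,g_2$ that have no common zero in $\mathbb D$. Then $H_\ell=F_1/F_2$, where $(F_1,F_2)\ne0$ and
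$$\deg F_1\le\ell,\qquad\deg F_2\le\ell+1,\qquad\prod_{k=0}^{\ell}(s-\lambda_k)^2\ \text{ divides }\ g_2F_1-g_1F_2. \tag{2.2}$$

Such a pair always exists. Its quotient is unique, since the cross product of two solutions has $2\ell+2$ zeros and degree at most $2\ell+1$. We therefore define $H_\ell$ by (2.2). This also covers repeated nodes and breakdowns of the projection.

**Algorithm 1** (first-order framework with a search disk).

1. Set $\lambda_0=0$.
2. For $\ell=0,1,\dots$, let $\lambda_{\ell+1}$ be a zero of $P+H_\ell$ in $\mathbb D$ of smallest modulus. If there is none, let $\lambda_{\ell+1}$ be any point of $\mathbb D$.

### 2.2. Analytical Properties of the Full Problem

Our hypotheses concern only the full problem. We write $g=(g_1,g_2)$ and use the Euclidean norm.

**Assumption 2.1** (Finite order). There are $p,\beta\ge1$ such that the following hold.

1. $|g(s)|\le\exp(\beta(1+|s|^p))$ on $\mathbb C$.
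2. $|g(s)|\ge1/\beta$ for $|s|\le100$. Moreover, $|g_2(0)|\ge1/\beta$, $\max_{\mathbb D}|g_1|\ge1/\beta$, and $\max_{\mathbb D}|P|\le\beta$.
3. Some closed disk $\mathbb D_*\subset\mathbb D$ contains a zero of $R$, with $|R|\le\beta$ on $\mathbb D_*$ and $|R|\ge1/\beta$ on $\partial\mathbb D_*$.

The assumption only names constants. By Hadamard factorization, it holds for some $p,\beta$ whenever $H\not\equiv0$ is meromorphic of finite order, $H(0)$ is finite, and $R$ has an isolated zero in the interior of $\mathbb D$.

If $A^{-1}$ lies in a Schatten class, then $H$ has finite order. Indeed, for a suitable integer $p$, the regularized determinant $\det_p(I-sA^{-1})$ and its product with $(I-sA^{-1})^{-1}$ are entire of order at most $p$. Their growth is bounded in terms of $p$ and the Schatten norm of $A^{-1}$ alone [9, Section XI.9].

## 3. Interpolation Without Spurious Poles

This section proves the following result.

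**Theorem 3.1** (Interpolation at nested nodes). *There is an absolute constant $\kappa>0$, and for each $\beta\ge1$ a number $N_\beta$, with the following property. Let $N\in\mathbb N$ and $\rho$ satisfy $N,\rho\ge N_\beta$ and $\log N\le\rho^\kappa$. Let $g=(g_1,g_2)$ be analytic on $|z|\le\rho$, with*
$$1/\beta\le|g(z)|\le\beta\quad(|z|\le100),\qquad|g(z)|\le\rho^{\kappa N}\quad(|z|\le\rho).$$
*Then, for any $\zeta_0,\dots,\zeta_{2N}\in\mathbb D$, there are $n\in\{0,\dots,N\}$ and a pair $F=(F_1,F_2)\neq0$ of polynomials of degree at most $n$ such that*
$$|g_2F_1-g_1F_2|\le\rho^{-\kappa N}\,|F|\prod_{j=0}^{2n}\frac{|z-\zeta_j|}{4}\qquad\text{on }\mathbb D. \tag{3.1}$$

Thus $F_1/F_2$ interpolates $g_1/g_2$ at the first $2n+1$ nodes, and is close to it on all of $\mathbb D$ in the chordal metric.

We replace the degree by a real parameter $t$, and attach to each $t$ and each circle a closed curve on a sphere. The energy of this curve decreases as the circle shrinks. Together with the growth bound, this forces one of the curves to be nearly constant. A nearly constant curve yields (3.1).

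By the corona theorem [6], there are analytic $g_3,g_4$ on $|z|<100$, bounded in terms of $\beta$, such that
$$G=\begin{bmatrix}g_2&-g_1\\ g_3&g_4\end{bmatrix}\quad\text{satisfies}\quad\det G=1.$$
In this section, $C$ denotes constants that depend only on $\beta$.

We may assume that neither $g_1/g_2$ nor $g_4/g_3$ is rational. To arrange this, first multiply $G$ on the right by a constant matrix in $SL_2(\mathbb C)$ near $I$, so that $g_2,g_3\not\equiv0$. Then multiply it by $\left[\begin{smallmatrix}1&\epsilon e^z\\0&1\end{smallmatrix}\right]$. All but two values of $\epsilon$ make both quotients nonrational. For small perturbations the upper bounds change by at most a factor two, which is harmless below, and (3.1) passes to the limit after normalizing $F$.

We use nonrationality through the following fact.

> (∗) If $g_2F_1=g_1F_2$ almost everywhere on a circle $|z|=r<100$, with $F$ bounded and analytic outside that circle, then $F=0$.

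Otherwise $F_1/F_2$ would continue $g_1/g_2$ meromorphically to the Riemann sphere. The same holds for the second row of $G$.

### 3.1. Unitary Factors and Their Derivatives

For functions of $z=e^{i\theta}$, a prime denotes $\partial_\theta$. An integral without limits is the mean over the circle, $\|\cdot\|$ is the corresponding $L^2$ norm, and $W^k$ is the $L^2$ Sobolev space of order $k$. Let $|D|$ multiply the $j$th Fourier coefficient by $|j|$, and put
$$[\varphi]^2=\sum_j|j|\,|\widehat\varphi_j|^2.$$
Then $\|\varphi-\int\varphi\|\le[\varphi]$. We call a function *exterior* if its Fourier coefficients of positive index vanish. Traceless Hermitian $2\times2$ matrices carry the inner product $\langle X,Y\rangle=\frac12\operatorname{tr}XY$, and $\Sigma=\operatorname{diag}(1,-1)$.

Every $SL_2(\mathbb C)$-valued $\gamma\in W^2$ has a unique factorization $\gamma=ub$ in $W^2$, where $u$ is $SU(2)$-valued, $b^{\pm1}$ are exterior, and $b(\infty)$ is positive definite. The factors depend smoothly on $\gamma$. This is the spectral factorization $\gamma^*\gamma=b^*b$; see [7] and [18, Chapter 8]. Define
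$$S=u^{-1}\Sigma u,\qquad\Omega=-iu^{-1}u',\qquad J=\langle\Omega,S\rangle,\qquad\mathcal E=\int|\Omega-JS|^2.$$
Then $|S|=1$, $S'=i(S\Omega-\Omega S)$, and $\|S'\|^2=4\mathcal E$. If $u_1,u_2$ are the rows of $u$, then
$$J=-iu_1'u_1^*=iu_2'u_2^*,\qquad\int J=\sum_jj|\widehat u_1(j)|^2=-\sum_jj|\widehat u_2(j)|^2. \tag{3.2}$$
For real $\nu$, replacing $u$ by $e^{i\nu\Sigma}u$ preserves $S$ and adds $\nu'$ to $J$.

**Lemma 3.2** (Variations). *Suppose a variation of $\gamma$ satisfies $u^{-1}(\delta\gamma)\gamma^{-1}u=Y+i\nu S$ up to an exterior term, with $Y$ traceless Hermitian and $\nu$ real. Then*
$$\delta J=\langle|D|Y,S\rangle+\nu',\qquad\delta\|\Omega\|^2=2\int\big(\langle|D|Y,\Omega\rangle+\nu'J\big),\qquad\delta\mathcal E=2\int\langle|D|Y,\Omega-JS\rangle.$$

*Proof.* The matrix $\xi=u^{-1}\delta u$ is skew-Hermitian, and differs from $Y+i\nu S$ by an exterior term. Hence $-i\xi'=|D|Y+(\nu S)'$, because both sides are Hermitian, have mean zero, and have the same positive Fourier coefficients.

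Now $\delta\Omega=-i\xi'+\Omega\xi-\xi\Omega$ and $\delta S=S\xi-\xi S$. The commutators cancel in the inner products, and $S'$ is orthogonal to $S$ and $\Omega$. This gives the first two formulas. The third follows from $\mathcal E=\|\Omega\|^2-\|J\|^2$. ∎

For $\sigma\ge0$ and real $w\in W^2$, we apply these definitions to
$$\gamma(z)=e^{w\Sigma}G_\sigma(z),\qquad G_\sigma(z)=G(rz),\qquad r=32e^{-\sigma}.$$
We write $J(w)$ and $\Omega(w)$, suppressing $\sigma$. For a real constant $c$, put $j(c)=\int J(c)$.

A variation of $w$ has $Y=(\delta w)S$ and $\nu=0$. Since $\partial_\sigma G_\sigma=iG_\sigma'$, varying $\sigma$ with $w$ fixed gives $\partial_\sigma\gamma=i\gamma'-iw'\Sigma\gamma$. In that case
$$Y=-\Omega,\qquad\nu=-w'. \tag{3.3}$$

**Lemma 3.3** (Smoothness and convexity).

1. *The functions $S$ and $J(w)-|D|w$ are bounded in every $C^k$ norm in terms of $\beta$, $k$, and $|\int w|+[w]$.*
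2. *$J$ is the $L^2$ gradient of a convex functional $\mathcal K$ with $\mathcal K(0)=0$, whose second derivative in the direction $\varphi$ is $[\varphi S]^2$. Moreover,*
$$2\partial_\sigma\mathcal K(w)=\|\Omega(0)\|^2-\|\Omega(w)\|^2+\|w'\|^2. \tag{3.4}$$
3. *We have $j(c)\to\pm\infty$ as $c\to\pm\infty$, and $j(c)\ge-C/c$ for $c>0$.*

*Proof.* We use the Lebedev–Milin inequality [10, Chapter 5]: for real $\varphi$ of mean zero,
$$\int e^\varphi\le e^{[\varphi]^2/2}. \tag{3.5}$$

**(1)** Let $f$ be exterior with $\operatorname{Re}f=w$ and real mean. Put
$$\Gamma=e^{f\Sigma}G_\sigma e^{-f\Sigma},\qquad\widetilde u=e^{i(\operatorname{Im}f)\Sigma}u.$$
The function $\Gamma^{-1}\widetilde u=e^{f\Sigma}b^{-1}$ is exterior, and its $L^2$ norm is bounded by (3.5). Both it and $\Gamma$ are therefore bounded on $|z|=2$.

It follows that the Fourier coefficients of $\widetilde u$ of index $j>0$ are $O(2^{-j})$. So are those of index $-j$, since complex conjugation permutes the entries of an $SU(2)$ matrix up to sign. The quantities attached to $\widetilde u$ are $S$ and $J+(\operatorname{Im}f)'=J-|D|w$, which proves the claim.

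For $w=0$, the same argument on $|z|=2e^\sigma$ gives $\|\Omega(0)\|\le Ce^{-\sigma}$.

**(2)** By Lemma 3.2, the derivative of $J$ is $\varphi\mapsto\langle|D|(\varphi S),S\rangle$. It is symmetric and has the stated quadratic form. The gradient of $\|\Omega(w)\|^2$ is $2\langle|D|\Omega,S\rangle$, while (3.3) gives $\partial_\sigma J=-\langle|D|\Omega,S\rangle-w''$. The two sides of (3.4) thus have the same gradient, and both vanish at $w=0$.

**(3)** For $w=c\to+\infty$, the exterior functions
$$e^{-c}b^{-1}=(g_1,g_2)^T(rz)\,u_2+O(e^{-2c})$$
are uniformly bounded. By (∗), every weak limit of $u_2$ is zero. Also, $u_2=(g_3,g_4)(rz)\,e^{-c}b^{-1}$ gives $|\widehat u_2(j)|\le C2^{-j}$ for $j>0$. Since $\|u_2\|=1$, (3.2) implies $j(c)\to+\infty$. Exchanging the rows treats $c\to-\infty$.

As $\sigma\to\infty$, $G_\sigma$ tends to a constant, so $\mathcal K(c)\to0$. Integrating (3.4) from $\sigma$ to $\infty$ gives $\mathcal K(c)\ge-C$. Convexity yields $c\,j(c)\ge\mathcal K(c)$. ∎

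### 3.2. Weights Adapted to the Nodes

From now on $0\le\sigma\le2$, so that $r\ge4$. Set $\zeta_j=0$ for $j>2N$, and define
$$h_n(z)=-\frac12\sum_{j=1}^{2n}\log\Big(1-\frac{\zeta_j}{rz}\Big).$$
Put $h_t=0$ for $t\le0$. For $n\le t\le n+1$, put $h_t=h_n+\vartheta(t-n)(h_{n+1}-h_n)$. Here $\vartheta$ increases smoothly from $0$ to $1$, is constant near the endpoints, and has derivative at most $2$.

Let $d=t+2|D|\operatorname{Re}h_t$. A dot denotes $\partial_t$, and $t_+=\max(t,0)$. Expanding the logarithms gives
$$\int d=t,\qquad\|\dot d-1\|\le1,\qquad\|d-t\|\le t_+,\qquad|\dot h_t|\le1,\qquad\partial_\sigma d=|D|d. \tag{3.6}$$

**Lemma 3.4** (Adapted weights). *For every $t\in\mathbb R$ and $\sigma\in[0,2]$, the equation*
$$J(w)+|D|w=d \tag{3.7}$$
*has a unique real solution, which depends smoothly on $(t,\sigma)$. Its mean $c$ satisfies, for every constant $c_0$,*
$$(j(c_0)-t)(c-c_0)+\tfrac12[w]^2\le\tfrac12\|d-t-J(c_0)+j(c_0)\|^2. \tag{3.8}$$

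*Proof.* We solve (3.7) for any real $d\in W^1$ with mean $t$. Convexity gives $\int(J(w)-J(c_0))(w-c_0)\ge0$. Substituting (3.7) and applying the Cauchy–Schwarz inequality proves (3.8).

Consider the left side of (3.7) as a map $W^2\to W^1$. Since $S$ is smooth, its derivative is $2|D|$ plus a compact operator, and so has index zero. Its quadratic form is $[\varphi S]^2+[\varphi]^2$.

This form is positive unless $S$ is constant. In that case $u$ would be a diagonal matrix times a constant matrix. Then $u_1e\equiv0$ for a constant vector $e\ne0$, and $F=b^{-1}e$ would contradict (∗). The map is therefore an injective local diffeomorphism.

Its range is also closed. Along a convergent sequence of right-hand sides, (3.8) with $c_0$ large positive and large negative bounds $|c|$ and $[w]$, by Lemma 3.3(3). The identity $2|D|w=d-(J(w)-|D|w)$ and Lemma 3.3(1) then give a subsequence converging in $W^2$. Hence the map is onto. Smoothness follows from the implicit function theorem. ∎

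All quantities are now evaluated at this solution. It minimizes $\mathcal K(w)+\frac12[w]^2-\int d\,w$, and we call the minimum $U(t,\sigma)$. Testing with $w=0$, and using $\mathcal K(w)\ge\int J(0)w$, gives
$$0\ge U\ge(j(0)-t)c+\tfrac14[w]^2-(C+t_+)^2. \tag{3.9}$$
Define
$$Z=\Omega-(\partial_\sigma w)S,\qquad\psi=-\langle Z,S\rangle=\partial_\sigma w-J,\qquad\psi_0=\int\psi,\qquad V=[Z]^2+[\psi]^2,$$
and
$$\eta=c+(4-\sigma)t,\qquad a=\dot\eta.$$

**Lemma 3.5** (Decay of the energy).

1. *We have $[\dot wS]^2+[\dot w]^2\le2\dot c+1$. In particular, $a\ge1$.*
2. *Each level set of $\eta$ is a smooth graph over $\sigma$, along which $d\mathcal E/d\sigma\le-(V+\psi_0^2)/a$.*
3. *For $1\le\sigma\le2$, we have $\mathcal E+[w]^2\le C(1+|t|)(1+|t|+|c|)$.*

*Proof.* Differentiate (3.7) in $t$ and in $\sigma$. Lemma 3.2, (3.3), and (3.6) give
$$\langle|D|(\dot wS),S\rangle+|D|\dot w=\dot d,\qquad\langle|D|Z,S\rangle=|D|\psi. \tag{3.10}$$

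**(1)** Multiply the first equation by $\dot w$ and integrate. This yields $[\dot wS]^2+[\dot w]^2\le\dot c+[\dot w]$, and the claim follows from $[\dot w]\le\frac12(1+[\dot w]^2)$.

**(2)** We have $\Omega-JS=Z+\psi S$. Lemma 3.2 and (3.10) imply
$$\partial_\sigma\mathcal E=-2\int\langle|D|Z,Z+\psi S\rangle=-2V,$$
$$\dot{\mathcal E}=2\int\dot w\,|D|\psi+2\int\psi\,(\dot d-|D|\dot w)=2\int\psi\dot d.$$
Since $\int J=t$, we have $\partial_\sigma\eta=\psi_0$. A level curve therefore satisfies $dt/d\sigma=-\psi_0/a$. Using $|\int\psi\dot d-\psi_0|\le[\psi]$, we obtain along it
$$\frac{d\mathcal E}{d\sigma}\le-2V+\frac{[\psi]^2-\psi_0^2}{a}\le-\frac{V+\psi_0^2}{a}.$$

**(3)** The bound on $[w]$ follows from (3.9). By (3.4), (3.6), and (3.7),
$$2\partial_\sigma U=\|\Omega(0)\|^2-\mathcal E-\|J\|^2+\|w'\|^2-2\int w\,|D|d=\|\Omega(0)\|^2-\mathcal E-\|d\|^2.$$
At fixed $t$, the energy is nonincreasing in $\sigma$, and $U(t,0)\le0$. Integration gives $\sigma\mathcal E(t,\sigma)\le C-2U(t,\sigma)$. Now apply (3.9). ∎

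### 3.3. Rigidity of the Unitary Factor

**Lemma 3.6** (Rigidity). *For every $\delta>0$ there is $\delta'>0$ with the following property. Suppose $S'=i(SZ-ZS)$, and let $v$ be real with $\int v=1$. Assume that, for some $K\ge3$ and $\varepsilon>0$,*
$$[vS]^2+[v]^2\le\varepsilon^2,\qquad[Z]^2+\|Z\|^2\le K(1+\|S'\|^2),\qquad\varepsilon^2\log K\le\delta'.$$
*Then there are a constant $u_0\in SU(2)$ and a continuous real $\phi$ on $[0,2\pi]$, with $\phi(2\pi)-\phi(0)\in2\pi\mathbb Z$, such that for all $\theta$*
$$|e^{-i\phi\Sigma}uu_0-I|\le\delta,\qquad\Big|\phi(\theta)-\phi(0)-\int_0^\theta J(x)\,dx\Big|\le\delta.$$

*Proof.* The implied constants in this proof are absolute. By (3.5) and Markov's inequality, the set $\{v<1/2\}$ has normalized measure $\mu\le e^{-1/(8\varepsilon^2)}$.

Let $\Delta_x\varphi=\varphi(\cdot+x)-\varphi$, so that $\|\Delta_x\varphi\|^2\le2x[\varphi]^2$. Where $v\ge1/2$, we have
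$$|\Delta_xS|\le2|\Delta_x(vS)|+2|\Delta_xv|. \tag{3.11}$$
Since $|S|=1$, it follows that $\|\Delta_xS\|_{L^4}\lesssim(x+\mu)^{1/4}$.

Put $L=(1+\|S'\|^2)^{1/2}$. The Sobolev inequality gives $\|Z\|_{L^4}\lesssim\sqrt K L$. The equation for $S'$ then yields
$$\|\Delta_xS'\|\lesssim\sqrt K\,L\,(x+\mu)^{1/4},\qquad0<x\le1.$$
The mean of the translates of $S'$ over $[0,x]$ is $\Delta_xS/x$. Hence
$$L\le1+2/x+O\big(\sqrt K\,L\,(x+\mu)^{1/4}\big).$$
Take for $x$ a small absolute multiple of $K^{-2}$. For small $\delta'$ we have $\mu\le x$, and so $L\lesssim K^2$.

Next use $[\varphi]^2\asymp\int_0^\pi\|\Delta_x\varphi\|^2x^{-2}dx$ and (3.11). They give
$$[S]^2\lesssim\varepsilon^2+\int_0^\pi\min(\mu,x^2L^2)\,\frac{dx}{x^2}\lesssim\varepsilon^2+L\sqrt\mu\lesssim\varepsilon^2.$$
If $[\varphi]\lesssim\varepsilon$ and $\|\varphi'\|\lesssim K^2$, then splitting the Fourier series at $|j|=K^4/\varepsilon^2$ shows that
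$$\sum_{j\ne0}|\widehat\varphi_j|\lesssim\delta_1:=\varepsilon\sqrt{\log(K/\varepsilon)}. \tag{3.12}$$
Here $\delta_1\to0$ as $\delta'\to0$. In particular, $S$ is within $O(\delta_1)$ of a constant unit vector.

Choose $u_0$ to rotate this vector to $\Sigma$, and write
$$uu_0=e^{i\phi\Sigma}\begin{bmatrix}\sqrt{1-|y|^2}&y\\-\overline y&\sqrt{1-|y|^2}\end{bmatrix}.$$
Then $y$ is a Lipschitz function of $S$, and $|y|\lesssim\delta_1$. Thus $[y]\lesssim\varepsilon$, and (3.12) gives $\sum_j|\widehat y_j|\lesssim\delta_1$. By (3.2), $J=\phi'+\operatorname{Im}(\overline yy')$. It remains to estimate
$$\int_0^\theta\overline yy'\,dx=i\theta\sum_kk|\widehat y_k|^2+\sum_{j\ne k}\overline{\widehat y_j}\,\widehat y_k\,\frac{k}{k-j}\big(e^{i(k-j)\theta}-1\big).$$
We have $|k-\operatorname{sgn}(k)\sqrt{|jk|}|\le|k-j|$. By Hilbert's inequality, the matrix $((k-j)^{-1})_{j\ne k}$ has norm $\pi$ on $\ell^2$. The integral is therefore bounded by $4\pi[y]^2+2(\sum_j|\widehat y_j|)^2\lesssim\delta_1^2$. ∎

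### 3.4. Proof of the Interpolation Theorem

Take $\kappa\le1/300$, and let $N,\rho$ be sufficiently large in terms of $\beta$. Put
$$c_*=\frac{N\log\rho}{48},\qquad\Lambda=\frac{c_*}{3}.$$

**Step 1: the range of the levels.** For the constant weight $c_*$, we have $|b^{-1}|\le Ce^{c_*}$ on $|z|\ge1$, and $u_1=e^{c_*}(g_2,-g_1)(rz)\,b^{-1}$. Cauchy's estimate on $|z|=\rho/r$ gives
$$|\widehat u_1(j)|\le Ce^{3c_*}\rho^{-j/2}\le C\rho^{-j/4}\qquad(j\ge N/4).$$
By (3.2), $j(c_*)\le N/2$. Testing the minimum with $c_*$ gives
$$U(N,\sigma)\le\mathcal K(c_*)-Nc_*\le-Nc_*/2.$$
Now (3.9) implies $c(N,\sigma)\ge\Lambda$, and hence $\eta(N,\sigma)\ge\Lambda$.

Consider the region $\Lambda/2\le\eta\le\Lambda$, $1\le\sigma\le2$. There $t\le N$ and $c\ge\Lambda/2-4N\ge\Lambda/3$.

Also $t\ge-1/3$ in this region. Indeed, Lemma 3.3(3) provides $c_0\in(0,C]$ with $j(c_0)\ge-1/4$. For $t<-1/3$ we have $d=t$, so (3.8) would give $c\le C$.

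Consequently $c\le\Lambda+2$, and Lemma 3.5(3) yields
$$\mathcal E+[w]^2\le CN\Lambda. \tag{3.13}$$

**Step 2: selection of a point.** For each $\sigma\in[1,2]$, we have $\int_{\Lambda/2}^\Lambda d\eta/a\le N+1$. Hence some level curve satisfies the first of the inequalities
$$\int_1^2\frac{d\sigma}{a}\le\frac{300}{\log\rho},\qquad\int_1^2\frac{V+\psi_0^2}{a(1+\mathcal E)}\,d\sigma\le3\log\Lambda.$$
The second holds on every such curve, by Lemma 3.5(2) and (3.13). Markov's inequality gives a point $(t,\sigma)$ at which
$$a\ge\frac{\log\rho}{900},\qquad V+\psi_0^2\le9a(1+\mathcal E)\log\Lambda.$$

At this point, put $v=\dot w/\dot c$. Since $\dot c\ge a/2\ge1$, Lemma 3.5(1) gives $[vS]^2+[v]^2\le\varepsilon^2:=6/a$. Moreover, $S'=i(SZ-ZS)$ and $\|Z\|^2=\mathcal E+\|\psi\|^2$. The second hypothesis of Lemma 3.6 therefore holds with $K=10a\log\Lambda$.

Since $\log N\le\rho^\kappa$, we have
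$$\varepsilon^2\log K\le5400\,\kappa+o(1)\qquad(\rho\to\infty).$$
Lemma 3.6 thus applies with any fixed $\delta$, provided $\kappa$ is small enough in terms of $\delta$.

**Step 3: the interpolant.** Let $k$ be analytic in the unit disk with $\operatorname{Re}k=w-\operatorname{Re}h_t$ on the circle, and put $\nu=\operatorname{Im}(h_t+k)$. By (3.7),
$$\nu'=|D|w-2|D|\operatorname{Re}h_t=t-J.$$
Hence $\phi+\nu$ differs from $t\theta$ by a constant and an error at most $\delta$. The integer $n=(\phi(2\pi)-\phi(0))/2\pi$ satisfies $|n-t|\le\delta$, so $0\le n\le N$ and $|h_n-h_t|\le\delta$.

We have $e^{(h_t+k)\Sigma}G_\sigma=e^{i\nu\Sigma}ub$. Add a suitable imaginary constant to $k$, and replace $b$ by $u_0^{-1}b$. For a small absolute $\delta$, we obtain on the circle
$$X:=z^{-n\Sigma}e^{(h_n+k)\Sigma}G_\sigma b^{-1},\qquad|X-I|\le\tfrac1{20}.$$
This choice of $\delta$ fixes $\kappa$.

We work in the scaled variable, in which the nodes $\widetilde\zeta_j=\zeta_j/r$ have modulus at most $1/4$. Choose a polynomial column $F\ne0$ of degree at most $n$ such that the first entry of $(E,M)^T=G_\sigma F$ is divisible by $\prod_{j=0}^{2n}(z-\widetilde\zeta_j)$. This imposes $2n+1$ linear conditions on $2n+2$ coefficients. Put
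$$\omega=\prod_{j=1}^{2n}(z-\widetilde\zeta_j)=z^{2n}e^{-2h_n},\qquad x^-=z^{-n}e^{h_n}bF,\qquad x^+=Xx^-=\begin{bmatrix}e^kE/\omega\\e^{-k}M\end{bmatrix}.$$
The function $x^-$ is exterior, whereas $x^+$ is analytic in the disk.

Normalize $\|x^-\|=1$. Then $\|x^+-x^-\|\le1/20$, which implies $\|x^+-x^+(0)\|\le1/20$ and $|x^+(0)|\ge9/10$. On $|z|\le1/2$ we get $|x^+(z)-x^+(0)|\le1/20$.

Since $x_1^+(\widetilde\zeta_0)=0$, it follows that $|x_1^+|\le1/10$ and $|x_2^+|\ge4/5$ there. The maximum principle gives $|x_1^+/x_2^+|\le|z-\widetilde\zeta_0|$, that is,
$$|E|\le e^{-2\operatorname{Re}k}\,|M|\prod_{j=0}^{2n}|z-\widetilde\zeta_j|.$$

On $|z|\le1/4$, (3.6) and (3.13) give $\operatorname{Re}k\ge c-[w]-N\ge\Lambda/4$. Finally, $|M|\le C|F|$ and $Ce^{-\Lambda/2}=C\rho^{-N/288}\le\rho^{-\kappa N}$. Undoing the scaling, with $r\ge4$, proves (3.1). ∎

## 4. Convergence Properties

We return to Algorithm 1. Let $\mathcal S$ be the set of zeros of $R$ of smallest modulus, and fix $\lambda_*\in\mathcal S$. The first result is a version of the Nuttall–Pommerenke argument [16, 17, 22].

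**Lemma 4.1** (No drift to farther eigenvalues). *Under Assumption 2.1, $\limsup_\ell|\lambda_\ell|\le|\lambda_*|$.*

*Proof.* Let $n=\ell+1$, and normalize the pair in (2.2) by $\max_{\mathbb D}|F|=1$. For $\rho>1$ we have $|F|\le\rho^n$ on $|s|=\rho$. The maximum principle gives
$$\max_{\mathbb D}|g_2F_1-g_1F_2|\le\max_{|s|=\rho}|g|\;\Big(\frac{4\rho}{(\rho-1)^2}\Big)^n.$$
As $\rho$ is arbitrary, the $n$th root of the left side tends to zero.

One component of $F$ has maximum modulus at least $2^{-1/2}$ on $\mathbb D$. If $z_j$ are its zeros, then
$$|F(s)|\ge2^{-1/2}\prod_j\frac{\big|\,|s-\lambda_*|-|z_j-\lambda_*|\,\big|}{1+|z_j|}.$$
Fix a small $\delta>0$, and average the logarithm of the right side over $|s-\lambda_*|\in[\delta,2\delta]$. This produces a circle about $\lambda_*$ on which $|F|\ge e^{-C_\delta n}$.

On these circles, $H_\ell-H\to0$ uniformly. For large $\ell$, the winding number of $P+H_\ell$ is therefore positive, and $P+H_\ell$ has a zero within $2\delta$ of $\lambda_*$. ∎

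**Theorem 4.2** (Global convergence). *Under Assumption 2.1, the iterates of Algorithm 1 have the following properties.*

1. *There is $N_0$, depending only on $p$ and $\beta$, such that*
$$\min_{\ell\le N}|R(\lambda_\ell)|\le N^{-\kappa N/(2p)}\qquad(N\ge N_0).$$
2. *If $\nu$ is the largest multiplicity of a zero in $\mathcal S$, then for all sufficiently large $N$*
$$\min_{\ell\le N}\operatorname{dist}(\lambda_\ell,\mathcal S)\le N^{-\kappa N/(2p\nu)}.$$
3. *Suppose no iterate is exactly an eigenvalue outside $\mathcal S$. Then the distance from $\mathcal S$ of the first iterate with $|R(\lambda_\ell)|\le\mathtt{tol}$ tends to zero as $\mathtt{tol}\to0$.*

*Proof.* **(1)** Apply Theorem 3.1 to $(sg_1,g_2)$, with
$$\rho=N^{1/p},\qquad\zeta_0=0,\qquad\zeta_{2k+1}=\zeta_{2k+2}=\lambda_k.$$
This pair is bounded above and below on $|s|\le100$ in terms of $p,\beta$. Near the origin, the lower bound follows from $|g_2(0)|\ge1/\beta$ and Cauchy's estimate. The remaining hypotheses hold for $N\ge N_0(p,\beta)$.

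Put $\varepsilon=N^{-\kappa N/p}$. Since $g_2(0)\ne0$, the resulting pair has the form $(sF_1,F_2)$. Dividing (3.1) by $|s|$ gives
$$|g_2F_1-g_1F_2|\le\varepsilon\,|(F_1,F_2)|\prod_{k<n}\frac{|s-\lambda_k|^2}{16}.$$
If $n=0$, then $F_1=0$ and $|g_1|\le\varepsilon$ on $\mathbb D$, which Assumption 2.1 excludes. Hence $n\ge1$ and $F_1/F_2=H_{n-1}$.

The chordal distance between $H$ and $H_{n-1}$ is thus $O(\varepsilon)$ on $\mathbb D$. In particular, $|H-H_{n-1}|=O(\varepsilon)$ wherever either function has modulus at most $2\beta$. The implied constants depend only on $\beta$.

By Rouché's theorem, $P+H_{n-1}$ has a zero in $\mathbb D_*$, so $\lambda_n$ is one of its zeros. Then $|H_{n-1}(\lambda_n)|\le\beta$, and therefore $|R(\lambda_n)|=O(\varepsilon)$.

**(2)** Choose $\delta>0$ so that the disk $|s|\le|\lambda_*|+\delta$ lies in $\mathbb D$ and contains no zero of $R$ outside $\mathcal S$. Rouché's theorem near $\lambda_*$ places $\lambda_n$ in this disk for large $N$. There $\operatorname{dist}(s,\mathcal S)^\nu=O(|R(s)|)$.

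**(3)** If some iterate is an eigenvalue, the first such iterate is returned for small $\mathtt{tol}$. Otherwise the stopping index is finite by (1), and tends to infinity as $\mathtt{tol}\to0$. Every accumulation point of the returned values is a zero of $R$, and it lies in $\mathcal S$ by Lemma 4.1. ∎

Part (1) gives the iteration count stated in the introduction. It holds uniformly over all problems, of any dimension, that satisfy Assumption 2.1 with the same constants.

## 5. General Nonlinear Eigenvalue Problem Setting

The proof of Theorem 4.2 uses only (2.2), so it applies to any scalar function of finite order. Consider
$$T(s)=\sum_jf_j(s)T_j=\begin{bmatrix}A(s)&B(s)\\C(s)&D(s)\end{bmatrix},\qquad\mathcal R(s)=C(s)A(s)^{-1}B(s)-D(s),$$
with finitely many matrices $T_j$ and a square block $D(s)$ of any size.

**Corollary 5.1.** *Let the $f_j$ be meromorphic of finite order and analytic on $\mathbb D$, and let $\det T\not\equiv0$. Suppose that $A(0)$ is invertible, that $T$ has an eigenvalue in the interior of $\mathbb D$, and that $A$ and $T$ have no common eigenvalue in $\mathbb D$. Apply Algorithm 1, through (2.2), with $P=1$ and $H=\det\mathcal R-1$. Then Theorem 4.2 holds, with $\mathcal S$ the set of eigenvalues of $T$ closest to the origin.*

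*Proof.* The function $\det\mathcal R=\pm\det T/\det A$ has finite order and is finite at the origin. Its zeros in $\mathbb D$ are the eigenvalues of $T$. Hence Assumption 2.1 holds. ∎

At a new node $\lambda_\ell$ where $A$ is invertible, the data come from $A(\lambda_\ell)^{-1}B(\lambda_\ell)$ and $C(\lambda_\ell)A(\lambda_\ell)^{-1}$. These are the solves that [1] would perform for $q=1$. The reduced problem, however, is a scalar rational interpolant rather than a structure-preserving projection of $T$.

## 6. Higher-Order and Block Variations

Theorem 3.1 guarantees a good degree, but does not say which one. For $q\ge2$, the framework can skip all good degrees. For $m\ge2$, different components can be good at different degrees.

**Theorem 6.1** (Arbitrary iterates). *Let $mq\ge2$. For $\ell\ge1$, let $|\mu_\ell|<1$ and $\varepsilon_\ell>0$. There is a problem (1.1), with $\deg P=1$ and with $A$ self-adjoint and of trace-class resolvent, such that the following hold.*

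1. *The only eigenvalue of $R$ in $|s|\le3/2$ is the simple eigenvalue $1$.*
2. *The framework (2.1) with $\tau=0$ never breaks down, and $|\lambda_\ell-\mu_\ell|<\varepsilon_\ell$ for all $\ell\ge1$.*

*Proof.* Put $a_j=-4j^2$ for $j\ge1$. For weights $\alpha=(\alpha_{ij})$ with $\sum_{i,j}|\alpha_{ij}|<1$, let $R$ be diagonal with entries
$$R_i(s)=s-e_i-H_i(1)+H_i(s),\qquad H_i(s)=\sum_j\frac{\alpha_{ij}}{s-a_j},$$
where $e_1=1$ and $e_i=2$ for $i>1$. Here the subscript $i$ denotes a component.

This has the form (1.1), with $A$ the direct sum of $m$ copies of $\operatorname{diag}(a_j)$. The entries of $B$ and $C$ in the $i$th copy are square roots of the $\alpha_{ij}$. Assertion (1) follows from $|H_i(s)-H_i(1)|\le|s-1|/12$ for $|s|\le3/2$.

The projections decouple. At step $\ell$, put
$$n=q(\ell+1),\qquad\omega(s)=\prod_{k\le\ell}(s-\lambda_k)^q,\qquad\nu_{ij}=\frac{\alpha_{ij}}{\omega(a_j)^2}.$$
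In the bases given by $x^k/\omega(x)$, $0\le k<n$, the $i$th projected pencil has determinant
$$Q_i(s)=\det\Big[\sum_j\nu_{ij}(s-a_j)a_j^{k+l}\Big]_{k,l<n}=\sum_{|I|=n}\Delta_I^2\prod_{j\in I}\nu_{ij}(s-a_j), \tag{6.1}$$
where $\Delta_I$ is the Vandermonde determinant of $(a_j)_{j\in I}$. If $Q_i$ is nonzero at the nodes, the reduced transfer function is $N_i/Q_i$. Here $N_i$ is the polynomial of degree less than $n$ that interpolates $Q_iH_i$ at the zeros of $\omega$.

Call step $\ell$ *regular* if the following two conditions hold.

* Every $Q_i$ has degree $n$ and is nonzero at the nodes.
* The polynomial $\prod_i\big((s-e_i-H_i(1))Q_i+N_i\big)$ has a unique root of smallest modulus. This root is simple, is neither a node nor a zero of any $Q_i$, and has distance less than $\varepsilon_{\ell+1}$ from $\mu_{\ell+1}$.

That root is $\lambda_{\ell+1}$. Regularity of steps $0,\dots,\ell$ is an open condition on the summable weights $\alpha$, and the iterates depend continuously on $\alpha$ there.

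We make the steps regular one after another, starting from $\alpha=0$. Before step $\ell$, add very small weights so that one *active* component has exactly $n-1$ nonzero weights and all others have exactly $n$. During the step, the active component receives two more.

This arrangement can be repeated. If $q\ge2$, we keep the same active component, because $n+1\le n+q-1$. If $q=1$, then $m\ge2$, and we alternate between two components.

By (6.1), the inactive components are reproduced exactly. They contribute no roots in $|s|<1$.

Write the active transfer function as $N^\circ/Q^\circ$, with $Q^\circ$ monic of degree $n-1$. Choose a point $\mu$ that is not a node, with $|\mu|<1$ and $|\mu-\mu_{\ell+1}|<\varepsilon_{\ell+1}$. For two unused indices $j,j'$, choose $x_j,x_{j'}$ so that
$$\sum_{k\in\{j,j'\}}x_k\frac{Q^\circ(a_k)^2}{\omega(a_k)^2}(s-a_k)=s-\mu.$$
Both numbers are nonzero. Add the weights $\delta x_j$ and $\delta x_{j'}$.

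As $\delta\to0$, the earlier nodes tend to their previous values. By (6.1), there is a constant $c\ne0$ such that
$$Q_i/\delta\to c(s-\mu)Q^\circ,\qquad N_i/\delta\to c(s-\mu)N^\circ.$$
The active component therefore contributes one simple root tending to $\mu$. Its other roots tend to points of modulus at least one.

For small $\delta\ne0$, it remains to exclude a common root of $N_i$ and $Q_i$. Cancelling it would give $\widetilde Q$ of degree $n-1$ and $\widetilde N$ of degree at most $n-2$, with $\omega^2$ dividing $\widetilde QH_i-\widetilde N$. Summing the residues of $s^k(\widetilde QH_i-\widetilde N)/\omega^2$ gives
$$\sum_j\nu_{ij}\widetilde Q(a_j)a_j^k=0\qquad(0\le k<n).$$
The leading coefficient in (6.1) would then vanish, a contradiction. Hence step $\ell$ is regular.

All changes can be made arbitrarily small. We can thus choose nested closed balls of weights, with radii tending to zero, such that steps $0,\dots,\ell$ are regular throughout the $\ell$th ball. Their common point gives the required problem. ∎

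In particular, the iterates may converge to a point that is not an eigenvalue, or may converge to the eigenvalue arbitrarily slowly. The quadratic rate in [1] therefore cannot hold without a hypothesis such as its stability assumption. A search disk does not help here, since the iterates can be kept closer to the target than the eigenvalue.

## 7. Concluding Remarks

For problems in transfer function form with Schatten-class resolvent, the two-sided framework with a search disk has an unconditional convergence guarantee exactly when $m=q=1$. In that case it visits every degree, and spurious poles cannot occur at all of them.

The results concern exact arithmetic. The guarantee applies to the best iterate so far and to the scalar residual $|R(\lambda_\ell)|$, not to every iterate or to the Ritz vectors. Theorem 6.1 is a worst-case statement, and does not say how often larger parameters fail in practice. We have not determined whether the search disk can be omitted, or whether the structure-preserving projection of a genuinely nonlinear problem has a similar guarantee for $m=q=1$.
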